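\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mumix}{\hat{\mu}_i^{(mix)}}
\newcommand{\AV}{AV_i^{(mix)}}
\newcommand{\MSE}{MSE_i^{(mix)}}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{\bf A short analysis of mixture estimators for\\ Bayesian leave-one-out cross-validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixture importance sampling computes all the leave-one-out predictive probabilities of a Bayesian model from one Monte Carlo sample. Its main guarantee, due to Silva and Zanella, is that the asymptotic variance is finite. Here we derive this guarantee from the classical defensive-mixture inequality, in a one-line calculation that keeps the original assumptions and gives a smaller bound. The theorem of Silva and Zanella also identifies this variance with a limit of finite-sample variances and expands the mean squared error on the log scale. We show by example that these two statements can fail under the original assumptions. We then prove each of them, by elementary arguments, under conditions that are necessary and sufficient.
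\end{abstract}

\section{Introduction}\label{sec:intro}
Let $y=(y_1,\dots,y_n)$ be observations that are independent given a parameter $\theta$, so that
\[
p(\theta|y)\propto p(\theta)\prod_{j=1}^n p(y_j|\theta)\,.
\]
Leave-one-out (LOO) cross-validation scores such a model by $\sum_i\log\mu_i$, where
\[
\mu_i=p(y_i|y_{-i})=\int p(y_i|\theta)p(\theta|y_{-i})d\theta\,,\qquad y_{-i}=(y_j)_{j\neq i}\,.
\]
Estimators of $\mu_i$ that reweight draws from $p(\theta|y)$ may have infinite asymptotic variance \citep{per1997}. \citet{sz} draw $S$ samples from a mixture of the LOO posteriors instead. Their main result, Theorem 3.1.1, concerns the resulting estimators $\mumix$ under the assumption
\begin{equation}\label{A1}\tag{A1}
\mu_i>0\quad\hbox{and}\quad\int p(y_i|\theta)p(\theta|y)d\theta<\infty\qquad\hbox{for }i=1,\dots,n\,.
\end{equation}
In the version of September 2022 it states that the relative asymptotic variance $\AV$ is finite. The revised version adds that
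\begin{equation}\label{eq:expansion}
\MSE:=\E\big[(\log\mumix-\log\mu_i)^2\big]=\AV S^{-1}+\mathcal{O}(S^{-2})\qquad\hbox{as }S\to\infty\,.
\end{equation}

Our aim is a simpler proof of this theorem. The original argument writes $\AV$ as a sum of three integrals, discards one and bounds the other two separately. We leave the square unexpanded and use one inequality, namely that the importance weight is bounded. This proves finiteness under \eqref{A1} alone, for arbitrary mixture weights.

The statement itself needs a correction. The quantity bounded in the original proof, and in ours, is the variance in the central limit theorem. Silva and Zanella appeal to the delta method to equate it with $\lim_S S\var(\mumix/\mu_i)$, which is their definition of $\AV$, and to obtain \eqref{eq:expansion}. The delta method does not control moments, and \emph{both statements are false under \eqref{A1} alone}. We prove each of them in exactly those models in which it is true. This part is longer than the paragraph it replaces, but it needs little beyond uniform integrability and Taylor's formula.

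Section \ref{sec:related} reviews earlier work and Section \ref{sec:method} defines the estimators. The results are stated in Section \ref{sec:theory}, the counterexamples are in Section \ref{sec:examples}, and Section \ref{sec:disc} concludes. The two theorems are proved in the supplement, without using any result of \citet{sz}.

\subsection{Defensive mixtures and moments of ratio estimators}\label{sec:related}
Including the target as a component of the proposal bounds the importance weights, and hence the loss of efficiency relative to direct sampling. This is the defensive-mixture principle of \citet{hesterberg}; see also \citet[Ch.~9]{owen}. Our proof of finiteness is an application of that principle, and the inequality is not new. \citet{sz} note that their weights are bounded, and they invoke a comparison with direct sampling in the proof of their Theorem 3.2.5(b), though not in that of their main theorem. \citet{vb} develop error diagnostics and a balanced variant of the method, and refer to \citet{sz} for finiteness.

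Passing from a limit law to moments requires further conditions. \citet{deli} obtain the asymptotic bias of self-normalized importance sampling using an inverse moment of the weights, and bound its mean squared error (MSE) using moments of the integrand under the proposal. \citet{domke} obtain the asymptotic bias of the logarithm of a sample mean from a moment of order greater than two and an inverse moment at one sample size. From the latter work we borrow the idea of assuming integrability at a single sample size. We transfer it to larger sizes by averaging over subsamples, a device also used by \citet{burda}. For \eqref{eq:expansion} we add one draw at a time, in the manner of \citet{lindeberg}.

\section{Mixture estimators}\label{sec:method}
Throughout, the full and LOO posteriors are proper. Given any $\alpha_1,\dots,\alpha_n\in(0,\infty)$, let $\theta_1,\theta_2,\dots$ be i.i.d.\ draws from
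\[
q_{mix}(\theta)=\sum_{j=1}^n\pi_jp(\theta|y_{-j})\,,\qquad \pi_j=\frac{\alpha_jp(y_{-j})}{\sum_k\alpha_kp(y_{-k})}>0\,.
\]
The default choice is $\alpha_j=1$. Fix $i$ and define
\[
a(\theta)=\frac{p(\theta|y)}{q_{mix}(\theta)}\,,\qquad
b(\theta)=\frac{p(\theta|y_{-i})}{q_{mix}(\theta)}\,,\qquad
r(\theta)=\frac{p(y_i|\theta)}{\mu_i}\,.
\]
We regard $a$, $b$ and $r$ as random variables under $q_{mix}$. Bayes' theorem and the inequality $q_{mix}(\theta)\geq\pi_ip(\theta|y_{-i})$ give
\begin{equation}\label{eq:basic}
a=br\,,\qquad \E[a]=\E[b]=1\,,\qquad 0\leq b\leq\pi_i^{-1}\,.
\end{equation}
Write $a_s=a(\theta_s)$ and $b_s=b(\theta_s)$. The estimator $\mumix$ is the average of $p(y_i|\theta_1),\dots,p(y_i|\theta_S)$ with weights proportional to $b_1,\dots,b_S$. Thus
\begin{equation}\label{eq:ratio}
R_S:=\frac{\mumix}{\mu_i}=\frac{A_S}{B_S}\,,\qquad A_S=\frac1S\sum_{s=1}^Sa_s\,,\qquad B_S=\frac1S\sum_{s=1}^Sb_s\,.
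\end{equation}
If all the weights vanish, which can only happen when a likelihood has zeros, we set $\mumix=1$.

\section{Analysis of the mixture estimators}\label{sec:theory}
Expanding the square shows that the delta-method variance bounded by \citet{sz} is
\[
\AV:=\E[(a-b)^2]=\int\frac{\big(p(\theta|y)-p(\theta|y_{-i})\big)^2}{q_{mix}(\theta)}\,d\theta\,.
\]
We take this as the definition, and relate it first to the limit law of the estimator and then to its moments.

\subsection{Finite asymptotic variance}
\begin{theorem}\label{thm:finite}
Under \eqref{A1}, for each $i\in\{1,\dots,n\}$,
\begin{equation}\label{eq:bound}
\AV\leq\frac1{\pi_i}\left(\frac1{\mu_i}\int p(y_i|\theta)p(\theta|y)d\theta-1\right)<\infty\,.
\end{equation}
Both $\sqrt S(\mumix/\mu_i-1)$ and $\sqrt S(\log\mumix-\log\mu_i)$ converge in distribution to $N(0,\AV)$.
\end{theorem}

The bound of \citet{sz} has $+1$ in place of $-1$. The bracket in \eqref{eq:bound} is the variance of $r$ under $p(\theta|y_{-i})$, which is the relative asymptotic variance obtained by refitting the model without $y_i$. Hence $S$ draws from the mixture are asymptotically at least as good as $\pi_iS$ draws from the $i$-th LOO posterior.

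\subsection{Convergence of variances and mean squared errors}
A moment cannot converge if it is infinite for every $S$. At first order this is the only obstruction. The remainder in \eqref{eq:expansion} requires one more posterior moment.

\begin{theorem}\label{thm:moments}
Under \eqref{A1}, for each $i\in\{1,\dots,n\}$:\\
(a) $S\var(\mumix/\mu_i)\to\AV$ if and only if $\mumix$ has finite variance for some sample size;\\
(b) $S\cdot\MSE\to\AV$ if and only if $\MSE$ is finite for some sample size;\\
(c) the expansion \eqref{eq:expansion} holds if and only if $\MSE$ is finite for some sample size and
\begin{equation}\label{B}\tag{B}
\int\min_{1\leq j\leq n}p(y_j|\theta)^2\,p(\theta|y)d\theta<\infty\,.
\end{equation}
\end{theorem}

Part (c) rests on a reduction to a single draw. Whenever the MSE is finite for some sample size, we show that
\begin{equation}\label{eq:single}
\MSE=S\,\E\left[\left(\log\frac{S-1+a}{S-1+b}\right)^2\right]+\mathcal{O}(S^{-2})\,.
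\end{equation}
Both the necessity and the sufficiency of \eqref{B} follow from this formula.

\begin{remark}[Bounded likelihoods]
Suppose that the prior is proper, $p(y)>0$ and each $p(y_j|\theta)$ is bounded in $\theta$. Then \eqref{A1}, \eqref{B} and the condition in (a) hold. Also, $q_{mix}$ is at most a constant times the prior, so the MSE is finite at $S=1$ as soon as $\int(\log p(y_i|\theta))^2p(\theta)d\theta<\infty$. Every assertion of the original theorem therefore holds for logistic regression, and for Gaussian linear regression with known variance, under Gaussian or Laplace priors.
\end{remark}

\section{Examples}\label{sec:examples}
We now show that \eqref{A1} does not imply the conditions in Theorem \ref{thm:moments}. Both examples have $n=2$ and the Laplace likelihood $p(y_j|\theta)=\theta\exp(-2\theta|y_j|)$ with $\theta>0$.

\subsection{Infinite moments at every sample size}
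Take $y=(0,1)$ and $p(\theta)\propto\theta^{-2}(\log\theta)^{-1}(\log\log\theta)^{-2}$ on $\theta>e^e$. The posterior has an exponential tail and $p(y_j|\theta)\leq\theta$, so \eqref{A1} and \eqref{B} hold. On the other hand, $p(\theta|y_{-2})\propto\theta p(\theta)$ gives mass $1/\log\log t$ to $(t,\infty)$. Since $\hat\mu_1^{(mix)}$ is a weighted average of the values $p(y_1|\theta_s)=\theta_s$,
\[
\Prob\big(\hat\mu_1^{(mix)}>t\big)\geq\Prob\Big(\min_{s\leq S}\theta_s>t\Big)\geq\left(\frac{\pi_2}{\log\log t}\right)^S\qquad\hbox{for }t>e^e\,.
\]
It follows that $\hat\mu_1^{(mix)}$ and its logarithm have infinite mean for every $S$. Thus neither the variance nor the MSE is ever finite, although Theorem \ref{thm:finite} applies.

\subsection{Failure of the second-order rate}
Take $y=(0,0)$ and $p(\theta)\propto\theta^{-5}$ on $\theta>1$. Both likelihood terms equal $\theta$ and $p(\theta|y)=2\theta^{-3}$, so \eqref{A1} holds and \eqref{B} fails. The estimator is the mean of $S$ draws from $q_{mix}(\theta)=3\theta^{-4}$, and its variance and MSE are finite at $S=1$. By Theorem \ref{thm:moments}, the limits in (a) and (b) hold but \eqref{eq:expansion} does not.

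\section{Discussion}\label{sec:disc}
The mixture $q_{mix}$ is a defensive proposal for all $n$ LOO posteriors at once, and this alone gives finite asymptotic variance. The counterexamples concern rare, extreme errors and leave the central limit theorem intact.

Conditional independence enters the proofs only through the identities $p(\theta|y)=p(\theta|y_{-j})p(y_j|\theta)/\mu_j$. Both theorems therefore extend to dependent observations, with $p(y_j|\theta,y_{-j})$ in place of $p(y_j|\theta)$. Independence of the Monte Carlo draws, which the original theorem also assumes, is used throughout, and we make no claim about Markov chain samples.

\bigskip
\begin{center}{\Large\bf Supplementary material}\end{center}
\renewcommand\thesection{S.\arabic{section}}
\setcounter{section}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:finite}}
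\begin{proof}
By \eqref{eq:basic},
\[
\E[(a-b)^2]=\E[b^2(r-1)^2]\leq\pi_i^{-1}\E[b(r-1)^2]=\pi_i^{-1}\big(\E[ar]-1\big)\,,
\]
which is \eqref{eq:bound}. Since $a-b$ is centred and $B_S\to1$ almost surely, the central limit theorem and Slutsky's lemma give the limit law of $\sqrt S(R_S-1)=\sqrt S(A_S-B_S)/B_S$. The same limit holds for $\sqrt S\log R_S$ because $\log x\sim x-1$ as $x\to1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:moments}, parts (a) and (b)}
Let $h(x)$ denote either $x-1$ or $\log x$, and let $F_S$ be the event that $A_S<1/2$ or $B_S<1/2$.

\begin{lemma}\label{lem:rare}
If $\E[h(R_m)^2]<\infty$ for some $m$, then $\E[h(R_S)^2\ind_{F_S}]$ is finite for $S\geq m$ and tends to zero exponentially fast.
\end{lemma}
\begin{proof}
For each $J\subseteq\{1,\dots,S\}$ of size $m$, let $R_J$ be the ratio \eqref{eq:ratio} computed from $(\theta_s)_{s\in J}$. Every index lies in equally many such sets, so $R_S$ is the average of the $R_J$ with weights proportional to $\sum_{s\in J}b_s$. (If $B_S=0$, all these ratios coincide.) As $h$ is monotone, $h(R_S)^2\leq\sum_Jh(R_J)^2$.

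The functions $t\mapsto\E[e^{t(1/2-a)}]$ and $t\mapsto\E[e^{t(1/2-b)}]$ have value $1$ and right derivative $-1/2$ at zero. Fix $t>0$ at which both are at most some $\rho<1$, and note that
\[
\ind_{F_S}\leq\prod_{s=1}^Se^{t(1/2-a_s)}+\prod_{s=1}^Se^{t(1/2-b_s)}\,.
\]
The factors with $s\in J$ are at most $e^{t/2}$, and the others are independent of $R_J$. Hence
\[
\E[h(R_S)^2\ind_{F_S}]\leq2\binom Sm e^{tm/2}\rho^{S-m}\,\E[h(R_m)^2]\,.\qedhere
\]
\end{proof}

We use two standard facts about random variables $X_S$ converging in distribution to $X$ \citep[Theorems 3.5 and 3.6]{billingsley}. If $(X_S)$ is uniformly integrable, then $\E[X_S]\to\E[X]$. The converse holds when $X_S$ and $X$ are non-negative and integrable.

\begin{proof}[Proof of (a) and (b)]
The conditions are clearly necessary. Each says that $\E[h(R_m)^2]<\infty$ for some $m$, with $h(x)=x-1$ in (a) and $h(x)=\log x$ in (b). Assume this. Outside $F_S$ we have $|h(R_S)|\leq2|A_S-B_S|$, so
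\[
S\,h(R_S)^2\leq4S(A_S-B_S)^2+S\,h(R_S)^2\ind_{F_S}\,.
\]
The variables $S(A_S-B_S)^2$ converge in distribution and have the same mean, $\AV$, as their limit. They are therefore uniformly integrable. The last term tends to zero in $L^1$ by Lemma \ref{lem:rare}. Hence $(S\,h(R_S)^2)_{S\geq m}$ is uniformly integrable, and by Theorem \ref{thm:finite} the first two moments of $\sqrt S\,h(R_S)$ converge to $0$ and $\AV$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:moments}, part (c)}
We first remove the singularity of the logarithm. Choose a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,-3/4]$ and to $1$ on $[-1/2,\infty)$, and set
\[
\ell(x)=\int_0^x\frac{\chi(t)}{1+t}\,dt\,,\qquad g(x_1,x_2)=\big(\ell(x_1)-\ell(x_2)\big)^2\,.
\]
Then $\ell(x)=\log(1+x)$ for $x\geq-1/2$, and $\ell$ is constant for $x\leq-3/4$. In particular, the first four derivatives of $\ell$ and the product $\ell\,\ell^{(4)}$ are bounded, and $|\ell(x)|\leq4|x|$.

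\begin{lemma}\label{lem:add}
Let $U$ and $W$ be independent, centred, square-integrable random vectors in $\R^2$ with $|U_2|,|W_2|\leq K$. Then, for a constant $C$ depending only on $K$ and $\chi$,
\[
\big|\E[g(U+W)]-\E[g(U)]-\E[g(W)]\big|\leq C\,\E[\|U\|^2]\,\E[\|W\|^2]\,.
\]
\end{lemma}
\begin{proof}
Put $\phi(u,w)=g(uU+wW)$ for $u,w\in[0,1]$. Since $g$ and $\nabla g$ vanish at the origin, Taylor's formula in each variable gives
\begin{multline*}
g(U+W)-g(U)-g(W)=\nabla g(U)^TW+\nabla g(W)^TU-U^T\nabla^2g(0)W\\
+\int_0^1\!\!\int_0^1(1-u)(1-w)\,\partial_u^2\partial_w^2\phi(u,w)\,du\,dw\,.
\end{multline*}
The first three terms on the right are integrable, as $\nabla g$ grows at most linearly, and have mean zero by independence. On the strip $|x_2|\leq2K$, all fourth-order partial derivatives of $g=\ell(x_1)^2-2\ell(x_1)\ell(x_2)+\ell(x_2)^2$ are bounded except $\partial_2^4g$, which is $\mathcal{O}(1+|x_1|)$. Thus, for some constant $C'$,
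\[
|\partial_u^2\partial_w^2\phi|\leq C'\big(\|U\|^2\|W\|^2+(|U_1|+|W_1|)U_2^2W_2^2\big)\leq C'(1+2K)\|U\|^2\|W\|^2\,.
\]
Taking expectations proves the claim.
\end{proof}

\begin{proof}[Proof of (c)]
We may assume that the MSE is finite for some sample size, since \eqref{eq:expansion} requires this. Let $z_s=(a_s-1,b_s-1)/S$. These vectors are i.i.d.\ and centred, and $\E[\|z_s\|^2]=\mathcal{O}(S^{-2})$ by \eqref{eq:basic} and \eqref{eq:bound}. As $0\leq\chi\leq1$, we have $0\leq g(z_1+\dots+z_S)\leq(\log R_S)^2$, and the second inequality is an equality outside $F_S$. Therefore
\[
\MSE=\E[g(z_1+\dots+z_S)]+\mathcal{O}(S^{-2})=S\,\E[g(z_1)]+\mathcal{O}(S^{-2})\,.
\]
The first step is Lemma \ref{lem:rare}. The second applies Lemma \ref{lem:add} with $U=z_1+\dots+z_{s-1}$, $W=z_s$ and $K=\pi_i^{-1}$ for $s=2,\dots,S$; each error is $\mathcal{O}(S^{-3})$, uniformly in $s$. For $S\geq2$ both coordinates of $z_1$ are at least $-1/2$, so this proves \eqref{eq:single}.

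By \eqref{eq:single}, the expansion \eqref{eq:expansion} holds if and only if $\E[d_S]$ stays bounded as $S\to\infty$, where
\[
d_S:=S(a-b)^2-S^3\left(\log\frac{S-1+a}{S-1+b}\right)^2=S(a-b)^2\left(1-\Big(1+\frac\xi S\Big)^{-2}\right).
\]
Here $\xi$ lies between $a-1$ and $b-1$, by the mean value theorem. From $\xi\geq-1$ and $1-(1+x)^{-2}\leq2x$ for $x>-1$ we get
\[
-6(a-b)^2\leq d_S\leq2(a-b)^2(a+b)\qquad\hbox{for }S\geq2\,.
\]
Expanding the logarithm also gives $d_S\to(a-b)^2(a+b-2)$ pointwise. Recall that $b$ is bounded. If $\E[a^3]<\infty$, the two inequalities show that $\E[d_S]$ is bounded. If $\E[a^3]=\infty$, then $\E[d_S]\to\infty$ by Fatou's lemma, the lower bound being integrable.

Finally, $\E[a^3]=\int a(\theta)^2p(\theta|y)d\theta$, and $1/a(\theta)=\sum_j\pi_j\mu_j/p(y_j|\theta)$ wherever $p(\theta|y)>0$. On that set $a(\theta)$ lies between two positive constant multiples of $\min_jp(y_j|\theta)$. Hence $\E[a^3]<\infty$ is equivalent to \eqref{B}.
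\end{proof}

\end{document}
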